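\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Reversal of Confirmation Bias:\\ $K$-means on Pure Noise Can Follow Any Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a Gaussian mixture is fitted to pure noise, one iteration of $K$-means or expectation-maximization returns estimates that are positively correlated with the initial templates. In experiments and in several solvable models, this confirmation bias survives many iterations.

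This study asks whether the bias can change sign. For both algorithms, we prove that the average bias is positive after two iterations, for every set of templates. The guarantee ends there: for suitable templates, every estimate is negatively correlated with its own template after the third iteration.

Our main result is that the long-run behavior of $K$-means is arbitrary. Given finitely many continuous paths of normalized images, we construct templates, in a larger dimension, for which $K$-means on white noise follows these paths to any prescribed accuracy and then remains near their endpoints. For instance, the algorithm can first reproduce all its templates almost perfectly, and later turn every one of them into its negative, permanently. These results hold with infinitely many observations, so they are not an effect of sampling.
\end{abstract}

\section{Introduction}

An iterative estimation procedure has to start somewhere, and its starting point often encodes what the researcher expects to find. If the observations carry little information, the procedure may hand this expectation back as a finding. This is known as confirmation bias, or model bias. It is a recognized hazard in cryo-electron microscopy, where pure noise aligned to a portrait of Einstein averages to a recognizable Einstein \cite{henderson,efn}.

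\paragraph{Confirmation bias in Gaussian mixture models.}
Balanov, Bendory, and Huleihel \cite{bbh} studied the following experiment. A researcher fits a Gaussian mixture to observations that are in fact white noise, and initializes $K$-means or expectation-maximization (EM) at $L$ templates of equal norm. They proved that after one iteration each estimate is positively correlated with its template. In their simulations, twelve portraits of mathematicians reappear from the noise and remain visible when $K$-means has converged. For multiple iterations, they proved persistence for $K$-means with two templates and for EM with many weakly correlated templates. They also showed that if consecutive unit-norm iterates have correlation at least $1-\epsilon$, then the correlation after $T$ iterations is at least $1-T^2\epsilon$.

\paragraph{Persistence of the bias.}
Related work has identified further structure that the estimates inherit. If the templates are the cyclic shifts of a signal, hard assignment preserves the Fourier phases \cite{efn}, and so does every iteration of EM \cite{emmra}. In the Procrustes model, alignment and averaging preserve the singular vectors of the template \cite{yinling}. For spherical $K$-means with many random templates in a fixed dimension, one update barely moves the templates, and on the circle the gaps between them obey a heat equation \cite{spherical}. With finitely many observations, high dimension, and strong noise, $K$-means typically does not leave its initial partition \cite{lederman}.

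These results suggest that the bias either persists or fades. It is plausible that an individual estimate could be pushed away by its neighbors; this happens on the circle when a tight cluster of templates spreads into a regular polygon. We ask about all the estimates together:
\begin{quote}
\emph{Can pure noise refute all the hypotheses at once? More generally, what do the templates and the first iteration tell us about the later iterations?}
\end{quote}
To the best of our knowledge, this question has not been studied.

\paragraph{Worst-case behavior of $K$-means.}
$K$-means can take exponentially many iterations \cite{vattani}, and predicting its output is PSPACE-complete \cite{rw}. In those constructions the complexity is built into the data. Here the data are fixed to be standard Gaussian, and only the initialization is free. In form, our main result resembles the theorem that any nonincreasing convergence curve is possible for GMRES \cite{gps}, although the methods are unrelated.

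\paragraph{Main results.}
The results are stated in Section~\ref{sec:main} and proved in the appendices. Theorem~\ref{thm:two} shows that the average bias of $K$-means and EM is positive for two iterations, and Theorem~\ref{thm:three} shows that all the biases can be negative at the third. Theorem~\ref{thm:path} shows that the estimates of $K$-means can follow arbitrary continuous paths. Consequently, the normalized bias can follow any continuous curve in $[-1,1]$ that starts at $1$ (Corollary~\ref{cor:curve}). Proposition~\ref{prop:speed} shows that this range cannot be exceeded, and that a nearly complete reversal takes many iterations. Section~\ref{sec:outlook} discusses limitations and open problems.

\section{Problem formulation}\label{sec:formulation}

Write $[L]=\{0,\ldots,L-1\}$, and let $x_\ell\in\R^d$, $\ell\in[L]$, be $L\geq2$ distinct templates. The postulated model is an equal-weight Gaussian mixture with identity covariances. The $M$ observations are actually independent copies of $g\sim\mathcal N(0,I_d)$. As in \cite{bbh}, we take $M\to\infty$.

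\subsection{Assignment algorithms}

Let $\mathcal V_\ell$ be the Voronoi cell of $x_\ell$. The two algorithms assign to an observation the weights
\begin{equation}
w_\ell(g)\triangleq\mathbf 1\{g\in\mathcal V_\ell\}\quad(K\text{-means}),\qquad
w_\ell(g)\triangleq\frac{e^{-\|g-x_\ell\|^2/2}}{\sum_{\ell'}e^{-\|g-x_{\ell'}\|^2/2}}\quad(\text{EM}),
\end{equation}
and return the class sizes and the estimates
\begin{equation}\label{eq:update}
p_\ell\triangleq\E[w_\ell(g)],\qquad \hat x_\ell\triangleq\E[g\,w_\ell(g)]/p_\ell .
\end{equation}
The estimates are again distinct (Lemma~\ref{lem:tie}), so the update can be repeated. We set $\hat x_\ell^{(0)}=x_\ell$, and denote the output of the $t$-th iteration by $p_\ell^{(t)}$ and $\hat x_\ell^{(t)}$.

The update \eqref{eq:update} is continuous in the templates. Its empirical version converges to it locally uniformly, by the uniform law of large numbers; for $K$-means, this uses the fact that polyhedra with fewer than $L$ facets form a Vapnik--Chervonenkis class. Hence, for each fixed $t$, the vector $\hat x_\ell^{(t)}$ is the almost sure limit of the empirical estimate as $M\to\infty$.

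\subsection{Confirmation bias and symmetry}

\begin{definition}
The bias of the $\ell$-th estimate and the average bias after $t\geq1$ iterations are
\begin{equation}
\mathsf b_\ell^{(t)}\triangleq\ip{\hat x_\ell^{(t)}}{x_\ell},\qquad
\mathsf B^{(t)}\triangleq\sum_{\ell\in[L]}p_\ell^{(t)}\mathsf b_\ell^{(t)}.
\end{equation}
\end{definition}

For $t=1$, these are the quantities in \cite[Theorem 3.1]{bbh}.

Both algorithms are \emph{equivariant}: if an orthogonal matrix permutes the templates, then it permutes the estimates of every iteration in the same way. A set of templates is \emph{transitive} if it is the orbit of one vector under a finite orthogonal group. For such a set, the estimates of each iteration have a common norm, $p_\ell^{(t)}=1/L$, and $\mathsf b_\ell^{(t)}=\mathsf B^{(t)}$ for every $\ell$.

\section{Main results}\label{sec:main}

We first determine for how many iterations a positive bias is guaranteed. We then turn to the long-run behavior of $K$-means and to the constraints that it must obey.

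\subsection{The first three iterations}

\begin{thm}[Two iterations confirm]\label{thm:two}
For either algorithm and every set of distinct templates, $\mathsf B^{(1)}>0$ and $\mathsf B^{(2)}>0$.
\end{thm}

For templates of equal norm, the first inequality is due to \cite{bbh}. The second implies that at least one hypothesis is still confirmed after two iterations. This can fail one iteration later.

\begin{thm}[Three iterations can refute]\label{thm:three}
For either algorithm and every $T\geq3$, there is a transitive set of templates such that
\begin{equation}
\mathsf b_\ell^{(t)}<0\qquad\text{for every }\ell\in[L]\text{ and every }3\leq t\leq T.
\end{equation}
\end{thm}

Since the set is transitive, the reversal is not caused by unequal norms or by nearly empty classes. The negative correlations in this example are small. We show next that with more iterations they can approach $-1$.

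\subsection{Arbitrary trajectories}

A \emph{path} is a continuous map $\gamma:[0,1]\to\Sp^{d_0-1}$, extended by $\gamma(s)=\gamma(1)$ for $s>1$. For $d\geq d_0$, we identify $\R^{d_0}$ with the first $d_0$ coordinates of $\R^d$. Any other isometric embedding, such as upsampling an image, would serve equally well.

\begin{thm}[$K$-means can follow any paths]\label{thm:path}
Let $\gamma_j$, $j\in[J]$, be paths, and let $\epsilon>0$. For every sufficiently large $T$, there are $d\geq d_0$, $L\geq J$, distinct unit-norm templates $x_0,\ldots,x_{L-1}\in\R^d$, and $R>0$, for which the $K$-means estimates have the following properties.
\begin{enumerate}
\item (Prescribed classes.) For every $j\in[J]$, we have $\|x_j-\gamma_j(0)\|\leq\epsilon$ and
\begin{equation}
\Big\|\frac1R\,\hat x_j^{(t)}-\gamma_j(t/T)\Big\|\leq\epsilon\qquad\text{for all }t\geq1.
\end{equation}
\item (Remaining classes.) For every $\ell\in[L]$, there are $j\in[J]$ and an orthogonal matrix $O$ such that $\hat x_\ell^{(t)}=O\hat x_j^{(t)}$ for all $t\geq0$. If $J=1$, the set of templates is transitive.
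\end{enumerate}
Both $d$ and $\log L$ are $O(T^2)$, with constants that depend on the paths and on $\epsilon$.
\end{thm}

To illustrate the theorem, take twelve portraits, and let each path morph one portrait into the next. After an arbitrarily small change to the portraits and the addition of further templates, the first iteration of $K$-means returns the twelve portraits almost exactly. From iteration $T$ onward, each of these classes shows the wrong person. The paths could equally well end at twelve unrelated images.

The second property lets us control the bias of all the classes simultaneously.

\begin{cor}[Any bias curve is possible]\label{cor:curve}
Let $\chi:[0,1]\to[-1,1]$ be continuous with $\chi(0)=1$, put $\chi(s)=\chi(1)$ for $s>1$, and let $\epsilon>0$. For every sufficiently large $T$, there is a transitive set of unit-norm templates for which $K$-means satisfies
\begin{equation}
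\bigg|\frac{\mathsf b_\ell^{(t)}}{\mathsf b_\ell^{(1)}}-\chi(t/T)\bigg|\leq\epsilon
\qquad\text{and}\qquad
\bigg|\frac{\ip{\hat x_\ell^{(t)}}{x_\ell}}{\|\hat x_\ell^{(t)}\|}-\chi(t/T)\bigg|\leq\epsilon,
\end{equation}
for every $\ell\in[L]$ and every $t\geq1$.
\end{cor}

This follows from Theorem~\ref{thm:path} with the single path $(\chi,\sqrt{1-\chi^2})$ and a smaller $\epsilon$. For $\chi(s)=\cos\pi s$, every estimate starts as a nearly exact copy of its template and ends as a nearly exact negative. Other choices make the bias disappear, or change sign as many times as we wish.

\paragraph{Outline of the construction.}
We divide the templates into large families. Each family consists of the products of a direction $q_a\in\Sp^{k-1}$ with the words of a code, together with a small tag. By a central limit theorem, the competition between the families reduces to finding the largest entry of a Gaussian vector, and the directions move slowly. We choose the code so that the directions carry almost all of the norm but almost none of the fluctuation. The tags then determine how often two families tie, and hence how strongly their directions repel each other. If the directions form an orbit of the real Clifford group, the tags can be chosen to produce the gradient flow of any quartic form. Finally, every path is close to a trajectory of such a flow.

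\subsection{Limits on the reversal}

\begin{proposition}[Range and speed]\label{prop:speed}
Consider $K$-means with unit-norm templates.
\begin{enumerate}
\item For every $t\geq1$, we have $|\mathsf B^{(t)}|\leq\mathsf B^{(1)}$.
\item If the templates are transitive, the angle $\Theta$ between $\hat x_\ell^{(T)}$ and $x_\ell$ satisfies $|\cos\Theta|\leq e^{-\Theta^2/(2T)}$.
\end{enumerate}
\end{proposition}

By the first part, Corollary~\ref{cor:curve} gives all the continuous curves that are uniform limits of the normalized average bias. By the second, a transitive set needs at least $(1-o(1))\pi^2/(2\epsilon)$ iterations to reach correlation $-1+\epsilon$, as $\epsilon\to0$. Thus, the requirement that $T$ be large cannot be dropped.

\section{Perspective and future work}\label{sec:outlook}

Confirmation bias is usually recognized by a resemblance between the estimates and their templates. Our results show that the absence of this resemblance does not rule out an artifact of initialization. An estimate may leave its template and stabilize at a different image, although the initialization determines the entire trajectory.

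\paragraph{Size of the examples.}
Our templates are engineered. Their number and dimension are very large, and we have not estimated the constants. By continuity, the conclusions over any finite number of iterations survive small perturbations of the templates, but we make no claim about typical templates. It would be interesting to find the smallest $d$ and $L$ for which all the biases can become negative.

\paragraph{Expectation-maximization.}
Theorems~\ref{thm:two} and~\ref{thm:three} cover EM, whereas Theorem~\ref{thm:path} is proved only for $K$-means. We do not know whether EM can bring all the correlations close to $-1$.

\paragraph{Models with algebraic structure.}
For cyclic shifts, the preservation of Fourier phases \cite{efn,emmra} excludes a reversal. Our examples show that this protection does not extend to all finite groups. We leave open whether a reversal can occur for three-dimensional rotations, the group relevant to cryo-electron microscopy.

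\appendix
\section*{Appendix}

\section{Preliminaries}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\mu_1\triangleq\sqrt{2/\pi}$. For a unit vector $u$, we let $\Pi_u\triangleq I-uu^T$. Gradients of functions on a sphere are spherical gradients.

\subsection{Tie weights}

The next lemma restates, in a form that covers unequal norms, the coefficient formula and a pairwise version of the consistency property of \cite{bbh}.

\begin{lem}\label{lem:tie}
For either algorithm, there are weights $A_{\ell\ell'}=A_{\ell'\ell}\geq0$, not all zero, such that
\begin{equation}\label{eq:tie}
p_\ell\hat x_\ell=\sum_{\ell'\neq\ell}A_{\ell\ell'}(x_\ell-x_{\ell'}).
\end{equation}
Moreover, $\ip{\hat x_\ell-\hat x_{\ell'}}{x_\ell-x_{\ell'}}>0$ whenever $\ell\neq\ell'$.
\end{lem}

\begin{proof}
For $K$-means, \eqref{eq:tie} is the divergence theorem on $\mathcal V_\ell$. Here $A_{\ell\ell'}$ is the Gaussian surface area of $\mathcal V_\ell\cap\mathcal V_{\ell'}$ divided by $\|x_\ell-x_{\ell'}\|$. The inequality holds because the two centroids lie strictly on opposite sides of the bisector of $x_\ell$ and $x_{\ell'}$.

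For EM, we have $\nabla w_\ell=\sum_{\ell'}w_\ell w_{\ell'}(x_\ell-x_{\ell'})$, so Gaussian integration by parts gives \eqref{eq:tie} with $A_{\ell\ell'}=\E[w_\ell w_{\ell'}]$. Let $\nu_\ell$ have density $w_\ell/p_\ell$ with respect to the law of $g$. Up to a constant, $\log(d\nu_\ell/d\nu_{\ell'})=\ip{g}{x_\ell-x_{\ell'}}$. The inner product in the lemma is therefore $D_{\rm KL}(\nu_\ell\|\nu_{\ell'})+D_{\rm KL}(\nu_{\ell'}\|\nu_\ell)>0$.
\end{proof}

Suppose that the templates have equal norms and Gram matrix $\Sigma$, and let $Z_\ell=\ip g{x_\ell}$. The $K$-means class sizes are $p_\ell(\Sigma)=\pr(Z_\ell=\max Z)$, and the $K$-means weights are
\begin{equation}\label{eq:A}
A_{\ell\ell'}(\Sigma)=\frac{\pr(Z_\ell=\max Z\mid Z_\ell=Z_{\ell'})}{\sqrt{2\pi\Var(Z_\ell-Z_{\ell'})}}.
\end{equation}
These functions of $\Sigma$ are homogeneous of degrees $0$ and $-1/2$, respectively. They are also continuous: no three points of a sphere are collinear, so under the conditioning in \eqref{eq:A} every other difference $Z_{\ell''}-Z_\ell$ has positive variance. If $Y$ is centered and jointly Gaussian with $Z$, then \eqref{eq:tie}, applied in a larger space if necessary, gives
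\begin{equation}\label{eq:stein}
\E\big[Y\mathbf 1\{Z_\ell=\max Z\}\big]=\sum_{\ell'\neq\ell}A_{\ell\ell'}(\Sigma)\Cov(Y,Z_\ell-Z_{\ell'}).
\end{equation}

\begin{lem}\label{lem:large}
Let $\Sigma_s$ and $\Sigma$ be Gram matrices of distinct equal-norm templates, with $\Sigma_s/s^2\to\Sigma$ as $s\to\infty$. For either algorithm, the weights corresponding to $\Sigma_s$, multiplied by $s$, converge to $A_{\ell\ell'}(\Sigma)$.
\end{lem}

\begin{proof}
For $K$-means, use homogeneity and continuity. For EM, condition on $Z_\ell-Z_{\ell'}=v$, so that $w_\ell w_{\ell'}=(w_\ell+w_{\ell'})^2e^v/(1+e^v)^2$. For fixed $v$, the conditional mean of $(w_\ell+w_{\ell'})^2$ tends to the numerator of \eqref{eq:A}. The density of $Z_\ell-Z_{\ell'}$ at $v$, multiplied by $s$, is bounded and tends to the reciprocal of the denominator. Since $\int e^v(1+e^v)^{-2}dv=1$, dominated convergence completes the proof.
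\end{proof}

\begin{lem}\label{lem:linear}
Let $L\geq4$, and let $E$ be a symmetric $L\times L$ matrix with zero diagonal and row sums $e_a$. As $\alpha\to0$, we have $p_a(I+\alpha E)=1/L+O(\alpha)$ and
\begin{equation}
A_{ab}(I+\alpha E)=\bar A+\alpha\Big(c_0E_{ab}+c_1(e_a+e_b)+c_2\sum_ie_i\Big)+O(\alpha^2),
\end{equation}
where $\bar A,c_0,c_1,c_2$ depend only on $L$, and $c_0>0$.
\end{lem}

\begin{proof}
By \eqref{eq:A}, $A_{ab}$ is the integral of the density of $Z$ over $z_a=z_b=v\in\R$ and $z_i\leq v$, $i\neq a,b$. Both $A_{ab}$ and $p_a$ are smooth near $I$. At $\alpha=0$, the derivative of the density is $\prod_i\phi(z_i)\sum_{i<j}E_{ij}z_iz_j$. With $\lambda=\phi(v)/\Phi(v)$, the derivative of $A_{ab}$ is therefore
\[
\int\phi(v)^2\Phi(v)^{L-2}\Big[v^2E_{ab}-v\lambda(e_a+e_b-2E_{ab})+\lambda^2\Big(\tfrac12\sum_ie_i-e_a-e_b+E_{ab}\Big)\Big]dv.
\]
This has the stated form, with $c_0=\int\phi^2\Phi^{L-2}(v+\lambda)^2dv>0$.
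\end{proof}

\subsection{A code with small fluctuations}

Let $\mathcal C\subset\{\pm1\}^N$ be a group under entrywise multiplication. For $g\sim\mathcal N(0,I_N)$, let $c^*(g)$ be the almost surely unique maximizer of $\ip gc$ over $\mathcal C$, and define
\begin{equation}
H(g)\triangleq\frac{\ip g{c^*(g)}}{\sqrt N},\quad \mu\triangleq\E H(g),\quad \eta\triangleq\frac{\mu^2}N,\quad
\sigma(\rho)\triangleq\E\ip{\nabla H(g)}{\nabla H(g_\rho)}.
\end{equation}
Here $g_\rho=\rho g+\sqrt{1-\rho^2}g'$ with $g'$ an independent copy of $g$, and $\nabla H=c^*/\sqrt N$.

\begin{lem}\label{lem:code}
There is a sequence of such groups, each invariant under cyclic shifts, along which $\mu\to\infty$, $\Var H\to0$, and $\sigma(\rho)/\eta\to\rho$ uniformly on compact subsets of $(-1,1)$.
\end{lem}

\begin{proof}
Let $N=2^m-1$ and $D=m^2$, with $m\to\infty$. Let $\mathcal C$ be the dual of the binary primitive narrow-sense BCH code of designed distance $2D+1$, written with signs. It is cyclic, and $|\mathcal C|\leq2^{mD}$. We use two classical facts.
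\begin{enumerate}
\item (BCH bound \cite[Ch.~7]{ms}.) If $S\neq\emptyset$ and $\prod_{i\in S}c_i=1$ for all $c\in\mathcal C$, then $|S|>2D$.
\item (Carlitz--Uchiyama bound \cite[Ch.~9, Theorem 18]{ms}.) If $2D-2<2^{\lceil m/2\rceil}$, then every word other than $\mathbf 1$ has a number of negative entries within $(D-1)2^{m/2}$ of $2^{m-1}$.
\end{enumerate}
By the first fact, any $2D$ coordinates take all sign patterns, so $|\mathcal C|\to\infty$. By the second, the correlations between distinct words tend to zero uniformly. The Sudakov--Fernique comparison with independent Gaussians and the usual maximal inequality then give
\begin{equation}\label{eq:mu}
\mu^2=(1+o(1))\,2\log|\mathcal C|.
\end{equation}
In particular, $\mu\to\infty$, $\eta\to0$, and $\eta\geq2^{-m}$ for large $m$.

Let $W_j$ be the squared norm of the degree-$j$ part of the Hermite expansion of $c_1^*$. Then $\sum_jW_j=1$, and cyclic symmetry gives $\sigma(\rho)=\sum_jW_j\rho^j$. For $c\in\mathcal C$, we have $c^*(cg)=c\,c^*(g)$, with entrywise products. Hence the Hermite coefficient of $c_1^*$ with multi-index $\beta$ vanishes unless $c_1\prod_ic_i^{\beta_i}=1$ on $\mathcal C$. If $|\beta|<2D$, the first fact forces $\beta_1$ to be odd and all the other $\beta_i$ to be even. It follows that $W_0=0$ and $W_1=(\E[g_1c_1^*])^2=\eta$.

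Each Hermite polynomial with this parity is $\sign(g_1)$ times a function of $|g|=(|g_i|)_i$. Put $f_i=\E[\sign(g_i)c_i^*\mid|g|\,]$. Bessel's inequality gives $\sum_{j<2D}W_j\leq\E f_1^2=\E\|f\|^2/N$. Given $|g|$, the signs are independent and uniform, so the sub-Gaussian maximal inequality yields
\[
\|f\|^2\leq\E\Big[\max_{c\in\mathcal C}\sum_if_i\sign(g_i)c_i\ \Big|\ |g|\Big]\leq\|f\|\sqrt{2\log|\mathcal C|}.
\]
By \eqref{eq:mu}, $\sum_{j<2D}W_j\leq(1+o(1))\eta$. Since $W_1=\eta$, we conclude that
\[
|\sigma(\rho)-\eta\rho|\leq o(\eta)+|\rho|^{2m^2},\qquad|\rho|\leq1.
\]
The last term is $o(\eta)$ on compact subsets of $(-1,1)$. Finally, the Gaussian covariance identity gives $\Var H=\int_0^1\sigma(\rho)d\rho\to0$.
\end{proof}

\subsection{Quartic forms and the real Clifford group}

\begin{lem}\label{lem:clifford}
If $k\geq8$ is a power of two, there is a finite group $\Gamma\subset O(k)$ containing $-I$ with the following properties.
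\begin{enumerate}
\item $\sum_{h\in\Gamma}(hv)(hv)^T=|\Gamma|I/k$ for every unit vector $v$.
\item Every quartic form agrees on $\Sp^{k-1}$, up to an additive constant, with
\begin{equation}\label{eq:quartic}
-\frac14\sum_{h\in\Gamma}f(h)\ip u{hu}^2,
\end{equation}
for some $f$ with $f(h)=f(h^{-1})\geq0$ and $f(I)=0$.
\item If $h\in\Gamma\setminus\{\pm I\}$, its eigenspaces for the eigenvalues $\pm1$ have dimension at most $k-2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal E\subset O(k)$ be the group generated by the tensor products of $I_2$, $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Let $\Gamma$ be its normalizer in $O(k)$, the real Clifford group. By \cite[Section 2]{nrs}, $\Gamma$ is finite and acts on the $\mathbb F_2$-vector space $\mathcal E/\{\pm I\}$ as the full orthogonal group of the nondegenerate quadratic form $P\mapsto P^2$.

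Representatives of $\mathcal E/\{\pm I\}$ form an orthogonal basis of $\R^{k\times k}$. Those with $P^2=I$ and $P\neq\pm I$ form a basis of the space $\mathcal S$ of traceless symmetric matrices. Under conjugation by $\mathcal E$, they span pairwise inequivalent one-dimensional representations. By Witt's theorem, $\Gamma$ permutes these lines transitively. Thus, $\Gamma$ acts absolutely irreducibly on $\mathcal S$. It fixes no nonzero element of $\mathcal S$, which proves the first property.

By Burnside's theorem, the maps $U\mapsto hUh^T$ span all linear operators on $\mathcal S$. For a unit vector $u$, put $U=uu^T-I/k$, so that $\tr(UhUh^T)=\ip u{hu}^2-1/k$. Every quadratic form in $U$ is therefore a constant plus a linear combination of the functions $\ip u{hu}^2$. A quartic form in $u$ is a polynomial of degree at most two in $U$. Its linear part is also a constant plus a quadratic form in $U$, because $U^2=(1-2/k)uu^T+I/k^2$. This gives \eqref{eq:quartic} for some real $f$. Symmetrizing $f$, adding a constant to it, and resetting $f(I)$ change \eqref{eq:quartic} only by a constant, by the first property. This proves the second property.

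If the third property failed, then $h$ or $-h$ would be a reflection, and $(\tr h)^2=(k-2)^2>k^2/2$. However, $(\tr h)^2$ is the trace of $X\mapsto hXh^T$ on $\R^{k\times k}$, which is a signed permutation of our basis. This trace is at most the number of basis elements that commute with $h$. These form a proper subgroup of $\mathcal E/\{\pm I\}$, so there are at most $k^2/2$ of them.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

Let $A^{(t)}_{\ell\ell'}$ be the weights of the $t$-th iteration. Taking the inner product of \eqref{eq:tie} with $x_\ell$ and summing over $\ell$ gives
\begin{equation}
\mathsf B^{(t)}=\sum_{\ell<\ell'}A_{\ell\ell'}^{(t)}\ip{\hat x_\ell^{(t-1)}-\hat x_{\ell'}^{(t-1)}}{x_\ell-x_{\ell'}}.
\end{equation}
For $t=1$, the inner products are squared distances. For $t=2$, they are positive by Lemma~\ref{lem:tie}. The weights are nonnegative and not all zero, which completes the proof.

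\section{Proof of Theorem~\ref{thm:three}}

\paragraph{The templates.}
The group $S_3$ acts on the plane $\mathcal P=\{z\in\R^3:z_1+z_2+z_3=0\}$ by permuting the coordinates. To a state $(z,r,y)\in\mathcal P\times\R\times\mathcal P$ we associate the transitive set
\begin{equation}
x_{h,\varepsilon}=\big(hz,\ \varepsilon_1(r,hy/\sqrt n),\ldots,\varepsilon_n(r,hy/\sqrt n)\big),\qquad h\in S_3,\quad\varepsilon\in\{\pm1\}^n,
\end{equation}
in $\mathcal P\oplus(\R\oplus\mathcal P)^n$. The set is also invariant under permutations of the $n$ blocks. By equivariance, the estimates have the same form, with a new state $(z',r',y')$.

Write the noise as $(g,(\zeta_1,g_1),\ldots,(\zeta_n,g_n))$. Let $\psi=|\cdot|$ for $K$-means and $\psi=\log\cosh$ for EM, and put
\[
\xi_i^h=r\zeta_i+\ip{g_i}{hy}/\sqrt n,\qquad U_h=\ip g{hz}+\sum_i\psi(\xi_i^h).
\]
The total weight $\omega$ of the templates with $h=\mathrm{id}$ is $\mathbf 1\{U_{\rm id}=\max_hU_h\}$ for $K$-means and $e^{U_{\rm id}}/\sum_he^{U_h}$ for EM. Its mean is $1/6$. Summing \eqref{eq:update} over the signs gives
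\begin{equation}\label{eq:state}
z'=6\E[\omega g],\quad
r'=\frac6n\E\Big[\omega\sum_i\psi'(\xi_i^{\rm id})\zeta_i\Big],\quad
y'=\frac6{\sqrt n}\E\Big[\omega\sum_i\psi'(\xi_i^{\rm id})g_i\Big].
\end{equation}

\paragraph{The update as $n\to\infty$.}
Suppose that the state converges to a limit in which $r>0$ and $y$ has distinct coordinates. Put $\lambda(r)=\E[\zeta_1\psi'(r\zeta_1)]>0$ and $\varsigma=(\E\psi'(r\zeta_1)^2)^{1/2}>0$. The vector $\tilde g=n^{-1/2}\sum_i\psi'(r\zeta_i)g_i$ is independent of $g$ and converges in law to $\mathcal N(0,\varsigma^2I_{\mathcal P})$.

By dominated convergence, the remainders $\psi(\xi_i^h)-\psi(r\zeta_i)-\psi'(r\zeta_i)\ip{g_i}{hy}/\sqrt n$ have second moment $o(1/n)$. They are independent over $i$, and their mean does not depend on $h$. Hence, up to a term common to all $h$,
\[
U_h=\ip g{hz}+\ip{\tilde g}{hy}+o(1)\quad\text{in }L^2.
\]
Likewise, $n^{-1/2}\sum_i\psi'(\xi_i^{\rm id})g_i-\tilde g$ has variance $o(1)$. By rotation invariance, its mean is $\lambda(\tilde r)y/\tilde r$, where $\tilde r^2=r^2+\|y\|^2/n$. The integrands in \eqref{eq:state}, with their prefactors, are bounded in $L^2$. Therefore,
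\begin{equation}\label{eq:limitmap}
(z',r',y')\to\Big(\hat z,\ \lambda(r),\ \frac{\lambda(r)}ry+\varsigma\hat y\Big),
\end{equation}
where $(\hat z,\hat y)$ is the update of $(z,\varsigma y)$ within the six-template set $\{(hz,\varsigma hy)\}_{h\in S_3}$. Note that $\|(\hat z,\hat y)\|$ is bounded by an absolute constant, since the class size is $1/6$.

\paragraph{The first iteration.}
Let $\alpha_1=(1,-1,0)$ and $\alpha_2=(0,1,-1)$, and define $z_*,y_*\in\mathcal P$ by
\[
\ip{z_*}{\alpha_1}=1,\quad\ip{z_*}{\alpha_2}=16,\qquad\ip{y_*}{\alpha_1}=1/3,\quad\ip{y_*}{\alpha_2}=1.
\]
Fix a large $s$, and start from the state $\Lambda_n(z_*,\mu_1n^{-2},sn^{-2}y_*)$.

For $K$-means, take $\Lambda_n=1$. Then $\sum_i|\xi_i^h|\to0$ in $L^1$, so $\omega$ converges to the indicator that the coordinates of $g$ are decreasing. The factor $n^{-2}$ does not affect $\psi'(\xi_i^{\rm id})$. By \eqref{eq:state} and the preceding computation, the first state converges to $(c(\alpha_1+\alpha_2),\mu_1,sy_*)$, where $c>0$ is the expected maximum of three independent standard normal variables. For EM, the weights tend to the $K$-means weights as $\Lambda_n\to\infty$ with $n$ fixed. We choose $\Lambda_n$ so large that the first state has the same limit.

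\paragraph{The later iterations.}
By \eqref{eq:limitmap} and induction, if $s$ is large, the state after $t\leq T$ iterations converges as $n\to\infty$ to some $(z^{(t)},r^{(t)},y^{(t)})$. Here $r^{(t)}>0$ does not depend on $s$, and as $s\to\infty$,
\[
z^{(t)}=O(1),\qquad y^{(t)}=s\,r^{(t)}y_*/\mu_1+O(1).
\]
By \eqref{eq:tie}, $z^{(t+1)}=6\sum_{h\neq\rm id}A_{{\rm id},h}(z^{(t)}-hz^{(t)})$, with the weights of the six-template set. By Lemma~\ref{lem:large}, these weights times $s$ converge to a positive multiple of the $K$-means weights of the hexagon $\{hy_*\}$.

The cell of $y_*$ in this hexagon is bounded by two rays, orthogonal to $\alpha_1$ and $\alpha_2$. Thus, only the two reflections $z\mapsto z-\ip z{\alpha_i}\alpha_i$ have nonzero weights, and these are proportional to $1/\ip{y_*}{\alpha_i}$. It follows that $s^{t-1}z^{(t)}$ converges to a positive multiple of $F^{t-1}(\alpha_1+\alpha_2)$, where
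\[
Fz=3\ip z{\alpha_1}\alpha_1+\ip z{\alpha_2}\alpha_2.
\]
In the basis $(\alpha_1,\alpha_2)$, the map $F$ sends $(a,b)$ to $(6a-3b,\,2b-a)$, and the inner product with $z_*$ is $a+16b$. The iterates begin
\[
(1,1)\mapsto(3,1)\mapsto(15,-1),
\]
with inner products $17$, $19$, and $-1$. If $a>0>b$, the next pair has the same signs, and its inner product is $-10a+29b<0$. Hence, for large $s$, we have $\ip{z^{(t)}}{z_*}<0$ for all $3\leq t\leq T$.

Fix such an $s$. The $n$ blocks contribute $O(1/n)$ to $\mathsf b_\ell^{(t)}/\Lambda_n$, so this ratio tends to $\ip{z^{(t)}}{z_*}$. Taking $n$ large completes the proof.

\section{Proof of Theorem~\ref{thm:path}}

We first show that $K$-means can simulate a system of repelling directions. We then approximate a path by the gradient flow of a quartic form, and finally combine the two constructions.

\subsection{Families of templates}

Let $\mathcal I$ be a finite set. Let $E$ be a symmetric matrix indexed by $\mathcal I$, with zero diagonal, nonnegative rational entries, and row sums less than one. Then $\Sigma=I+E$ is positive definite. Let $\kappa$ be a positive integer such that $\kappa E$ has integer entries. For subsets $S\subset\mathcal I$ of size one or two, define
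\[
\kappa_{\{a,b\}}=\kappa E_{ab},\qquad\kappa_{\{a\}}=\kappa\Big(1-\sum_bE_{ab}\Big)>0,
\qquad\text{so that}\qquad\sum_{S\ni a,b}\kappa_S=\kappa\Sigma_{ab}.
\]
Sets with $\kappa_S=0$ are omitted. Given a code $\mathcal C$ from Lemma~\ref{lem:code} and integers $n,k$, we work in
\[
\R^d=(\R^{N\times k})^n\oplus\bigoplus_S\R^{n\kappa_S}.
\]
The blocks indexed by $S$ hold the tags.

A \emph{state} consists of directions $q_a\in\Sp^{k-1}$ and positive amplitudes $r_a$ and $r_{a,S}$, for $a\in\mathcal I$ and $S\ni a$. Its \emph{family} $a$ consists of all vectors of the following form:
\begin{itemize}
\item each of the $n$ matrices equals $r_aN^{-1/2}c\,q_a^T$, with its own choice of $c\in\mathcal C$;
\item the entries of block $S$ are $\pm r_{a,S}$, with arbitrary signs, if $a\in S$, and are zero otherwise.
\end{itemize}
The families are disjoint, because only family $a$ is nonzero on block $\{a\}$. The templates are the members of all the families. We denote by $x_a$ the member of family $a$ in which all words equal $\mathbf 1$ and all signs are positive.

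Consider the finite group $\mathcal G$ generated by multiplying the rows of one matrix by the entries of a word, shifting the rows of one matrix cyclically, permuting the matrices, and applying signed permutations within each block $S$. Each family is an orbit of $\mathcal G$. By equivariance, $\hat x_a$ is fixed by the stabilizer of $x_a$. Hence all rows of all its matrices coincide, its blocks with $a\in S$ are constant, and its other blocks vanish. Thus, one iteration of $K$-means maps a state to a state; the new amplitudes are positive by \eqref{eq:newstate} below.

We initialize the amplitudes at $r_a=\mu$ and $r_{a,S}=\mu_1$. All templates then have norm
\[
R=\sqrt{n(\mu^2+\kappa\mu_1^2)}.
\]
Let $\iota:\R^k\to\R^d$ be the isometry for which all matrices of $\iota u$ equal $(nN)^{-1/2}\mathbf 1u^T$ and all tags vanish. For $q=(q_a)_{a\in\mathcal I}$, define
\begin{equation}\label{eq:field}
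X_a(q)\triangleq-\sum_{b\neq a}\frac{A_{ab}(\Sigma)}{p_a(\Sigma)}\ip{q_a}{q_b}\,\Pi_{q_a}q_b.
\end{equation}
For $0<\rho<1$, let $\mathcal Q_\rho$ be the set of $q$ such that $|\ip{q_a}{q_b}|\notin(\rho,1)$ for all $a,b$.

\begin{proposition}\label{prop:sim}
Fix $\Sigma$, $k$, $\rho$, and $\delta>0$. We can choose $\mathcal C$ and $\kappa$, and then $n=O(\tau^{-2})$ for every sufficiently small $\tau>0$, so that the following holds. For all initial directions, all $a\in\mathcal I$, and all $t\geq0$,
\begin{equation}\label{eq:sim1}
\big\|\hat x_a^{(t)}/R-\iota q_a^{(t)}\big\|\leq\delta,
\end{equation}
and, whenever $q^{(t)}\in\mathcal Q_\rho$,
\begin{equation}\label{eq:sim2}
\big\|q_a^{(t+1)}-q_a^{(t)}-\tau X_a(q^{(t)})\big\|\leq\delta\tau.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: one iteration for large $n$.} Fix $\mathcal C$ and $\kappa$. With $G$ a standard Gaussian $N\times k$ matrix, define
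\begin{equation}\label{eq:Sigmaq}
(\Sigma_q)_{ab}=\kappa\mu_1^2(1-\mu_1^2)\Sigma_{ab}+\mu^2\Cov\big(H(Gq_a),H(Gq_b)\big).
\end{equation}
This matrix is positive definite, has constant diagonal, and is continuous in $q$. Call a state \emph{admissible} if its amplitudes are within $n^{-1/3}$ of their initial values. We claim that for large $n$ the successor of an admissible state is admissible, and that, uniformly over admissible states,
\begin{equation}\label{eq:onestep}
q_a'=q_a-\frac1{\sqrt n}\sum_{b\neq a}\frac{A_{ab}(\Sigma_q)}{p_a(\Sigma_q)}\,\sigma(\ip{q_a}{q_b})\,\Pi_{q_a}q_b+o(n^{-1/2}).
\end{equation}
By compactness and continuity, it suffices to consider sequences of admissible states whose directions converge as $n\to\infty$.

Write the noise as matrices $G_1,\ldots,G_n$ and tag entries $\zeta_{S,i}$. The maximum of $\ip gx-\|x\|^2/2$ over family $a$ is
\[
U_a=r_a\sum_{i=1}^nH(G_iq_a)+\sum_{S\ni a}r_{a,S}\sum_{i=1}^{n\kappa_S}|\zeta_{S,i}|-\frac n2\Big(r_a^2+\sum_{S\ni a}\kappa_Sr_{a,S}^2\Big).
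\]
The union of the cells of family $a$ is the event $\mathcal W_a=\{U_a=\max_bU_b\}$. We have
\begin{equation}\label{eq:newstate}
r_a'q_a'=\E\Big[\frac1n\sum_iG_i^T\nabla H(G_iq_a)\ \Big|\ \mathcal W_a\Big],\qquad
r_{a,S}'=\E\Big[\frac1{n\kappa_S}\sum_i|\zeta_{S,i}|\ \Big|\ \mathcal W_a\Big].
\end{equation}
Indeed, on the cell of $x_a$ we have $c^*(G_iq_a)=\mathbf 1$ and $\zeta_{S,i}\geq0$ for $S\ni a$, so \eqref{eq:newstate} holds with this cell in place of $\mathcal W_a$. The other cells of the family are its images under sign changes that leave both integrands unchanged. By Euler's identity, the component of $G_i^T\nabla H(G_iq_a)$ along $q_a$ is $H(G_iq_a)$, which is almost surely positive because the words of $\mathcal C$ sum to zero.

Completing squares gives
\[
\E U_a=\frac{R^2}2-\frac n2\Big((r_a-\mu)^2+\sum_{S\ni a}\kappa_S(r_{a,S}-\mu_1)^2\Big)=\frac{R^2}2+O(n^{1/3}).
\]
Let $Y_a=n^{-1/2}\sum_i\Pi_{q_a}G_i^T\nabla H(G_iq_a)$. It is centered, since $G_i\Pi_{q_a}$ is independent of $G_iq_a$. Group each matrix with $\kappa_S$ entries from each block $S$. This expresses $U_b-\E U_b$ and $\sqrt nY_a$ as sums of $n$ independent, identically distributed terms with uniformly bounded fourth moments. By the central limit theorem for triangular arrays, $((U_b-R^2/2)/\sqrt n)_b$ and $Y_a$ converge jointly to a centered Gaussian pair $(Z,Y)$, and $Z$ has covariance $\Sigma_q$.

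For a unit vector $v\perp q_a$, integration by parts in $Gv$, which is independent of $Gq_a$, gives
\[
\E\big[\ip{Gv}{\nabla H(Gq_a)}H(Gq_b)\big]=\ip v{q_b}\,\sigma(\ip{q_a}{q_b}).
\]
Hence $\Cov(Y,Z_b)=\mu\,\sigma(\ip{q_a}{q_b})\Pi_{q_a}q_b$, which vanishes for $b=a$. Ties in $Z$ have probability zero, and $Y_a$ is bounded in $L^2$. Therefore $\pr(\mathcal W_a)\to p_a(\Sigma_q)>0$, and by \eqref{eq:stein},
\[
\E[Y_a\mid\mathcal W_a]\to-\mu\sum_{b\neq a}\frac{A_{ab}(\Sigma_q)}{p_a(\Sigma_q)}\,\sigma(\ip{q_a}{q_b})\,\Pi_{q_a}q_b.
\]
Since $\pr(\mathcal W_a)$ is bounded below, the Cauchy--Schwarz inequality in \eqref{eq:newstate} gives
\[
r_a'q_a'=\big(\mu+O(n^{-1/2})\big)q_a+n^{-1/2}\,\E[Y_a\mid\mathcal W_a],\qquad r_{a,S}'=\mu_1+O(n^{-1/2}).
\]
The new state is thus admissible, and normalizing the first identity proves \eqref{eq:onestep}. By induction, all the states are admissible once $n$ is large.

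\emph{Step 2: the choice of the code.} Along the sequence of Lemma~\ref{lem:code}, choose $\kappa$ so that
\[
\mu^2\Var H=o(\kappa)\qquad\text{and}\qquad\kappa=o(\mu^2).
\]
This is possible because $\Var H\to0$ and $\mu\to\infty$. By \eqref{eq:Sigmaq}, $\Sigma_q/\kappa\to\mu_1^2(1-\mu_1^2)\Sigma$, uniformly in $q$. On $\mathcal Q_\rho$, every pair satisfies either $|\ip{q_a}{q_b}|\leq\rho$ or $\Pi_{q_a}q_b=0$. By Lemma~\ref{lem:code} and the continuity and homogeneity of $A_{ab}$ and $p_a$, the sum in \eqref{eq:onestep} equals
\[
-\theta\big(X_a(q)+o(1)\big),\qquad\theta=\eta\big/\sqrt{\kappa\mu_1^2(1-\mu_1^2)},
\]
uniformly on $\mathcal Q_\rho$. Fix $\mathcal C$ and $\kappa$ so that this $o(1)$ term has norm at most $\delta/2$, and $\sqrt\kappa/\mu\leq\delta/4$. Put $n=\lceil\theta^2/\tau^2\rceil$. For small $\tau$, \eqref{eq:onestep} gives \eqref{eq:sim2}. In an admissible state, the matrix part of $\hat x_a^{(t)}$ is $\sqrt n(\mu+o(1))\iota q_a^{(t)}$ and its tag has norm $\sqrt{n\kappa}(\mu_1+o(1))$. This gives \eqref{eq:sim1}.
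\end{proof}

\subsection{Paths as gradient flows of quartic forms}

The following lemma uses the classical device of enforcing a constraint by a large penalty. A few small auxiliary coordinates keep the degree of the penalty equal to four.

\begin{lem}\label{lem:flow}
Let $\gamma$ be a path and $\epsilon>0$. For every sufficiently large $k$, there are a smooth compact arc $\mathcal A\subset\Sp^{k-1}$ and a point $u_0\in\mathcal A$ with the following property. For every neighborhood $\mathcal U$ of $\mathcal A$, there are a quartic form $Q$ and $\delta>0$ such that, if $0<\tau\leq\delta$ and the unit vectors $u_0,\ldots,u_t$ satisfy
\begin{equation}\label{eq:euler}
\|u_{i+1}-u_i-\tau\nabla Q(u_i)\|\leq\delta\tau,\qquad0\leq i<t,
\end{equation}
then $u_t\in\mathcal U$ and $\|u_t-\gamma(t\tau)\|\leq\epsilon$.
\end{lem}

\begin{proof}
\emph{Step 1: the arc.} Choose a smooth curve $\tilde\gamma:[-1,2]\to\Sp^{d_0}$ with nonvanishing derivative that is within $\epsilon/4$ of $\gamma$ on $[0,1]$. To obtain one, smooth $\gamma$, append a small multiple of $s$ as a new coordinate, and normalize. Fix $\beta\in(0,1/2)$ such that $\|\tilde\gamma(s)-\tilde\gamma(s')\|\leq\epsilon/4$ whenever $|s-s'|\leq\beta$. Choose a smooth function $\tilde\varphi$ on $[-1,2]$ with
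\[
\tilde\varphi'=\|\tilde\gamma'\|^2\ \text{ on }[-1,1+\beta/2],\qquad\tilde\varphi(1\pm\beta)<\tilde\varphi(1).
\]
Approximate $\tilde\gamma$ and $\tilde\varphi$ in $C^1[-1,2]$ by polynomials $P(s)=\sum_{i=0}^\nu P_is^i$ and $\varphi(s)=\sum_{i=0}^\nu\varphi_is^i$, where $\nu\geq1$. For $k\geq d_0+\nu+2$, write $u\in\R^k$ as $(u',y_0,\ldots,y_\nu,u'')$ with $u'\in\R^{d_0+1}$. For a small $\alpha>0$, define
\[
z(s)=\frac{(P(s),\alpha,\alpha s,\ldots,\alpha s^\nu,0)}{(\|P(s)\|^2+\alpha^2\sum_is^{2i})^{1/2}},\qquad
F(u)=\alpha^{-2}y_0\sum_i\varphi_iy_i.
\]
Then $F(z(s))=\varphi(s)/(\|P(s)\|^2+\alpha^2\sum_is^{2i})$. Choosing first the polynomials and then $\alpha$, we can make $z$ and $F\circ z$ arbitrarily close to $\tilde\gamma$ and $\tilde\varphi$ in $C^1$. The function $v=(F\circ z)'/\|z'\|^2$ is then arbitrarily close to $1$ on $[-1,1+\beta/2]$. Let $\bar s$ solve $\bar s'=v(\bar s)$ with $\bar s(0)=0$. We can thus arrange that $\|z-\tilde\gamma\|\leq\epsilon/4$ on $[-1,2]$, and that
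\begin{equation}\label{eq:arc}
\max_{0\leq t\leq1}|\bar s(t)-t|<\beta/2,\qquad F(z(\bar s(1)))>F_*\triangleq\max_\pm F(z(1\pm\beta)).
\end{equation}
Set $\mathcal A=z([-1,2])$ and $u_0=z(0)$.

Let $\Psi:\Sp^{k-1}\to\R^{k-2}$ be the map whose components are the quadratic forms
\[
y_0\Big(\alpha u'-\sum_iP_iy_i\Big),\qquad y_0y_{i+1}-y_1y_i\quad(1\leq i<\nu),\qquad y_0u''.
\]
Its zero set in $\{y_0>0\}$ is $z(\R)$, and $s=y_1/y_0$ there. The Jacobian in the variables other than $y_0,y_1$, ordered as $y_2,\ldots,y_\nu,u',u''$, is triangular with nonzero diagonal. By homogeneity, the gradients of the components are tangent to the sphere on the zero set. Hence $\Psi$ is a submersion along $\mathcal A$.

\emph{Step 2: the flow.} Given $\mathcal U$, choose a closed normal tube $\mathcal T\subset\mathcal U$ around $\mathcal A$, of radius at most $\epsilon/4$. If the tube is thin enough, the parameter $s(u)\in[-1,2]$ of the nearest point of $\mathcal A$ is smooth on $\mathcal T$. Moreover, the distance to $\mathcal A$, the norm $\|\Psi\|$, and the norm of $\nabla\|\Psi\|^2$ are comparable on $\mathcal T$. On $\mathcal A$, the vector $\nabla s=z'/\|z'\|^2$ is annihilated by the differential of $\Psi$. Therefore, on $\mathcal T$,
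\begin{equation}\label{eq:tube}
\ip{\nabla s}{\nabla F}=v(s)+O(\|\Psi\|),\qquad\ip{\nabla s}{\nabla\|\Psi\|^2}=O(\|\Psi\|^2).
\end{equation}

Define the quartic form $Q=\|u\|^2F-\Lambda\|\Psi\|^2$, and let $u(t)$ solve $\dot u=\nabla Q(u)$ with $u(0)=u_0$. In this step, the constants do not depend on $\Lambda$. The energy identity reads
\[
\int_0^t\|\dot u\|^2+\Lambda\|\Psi(u(t))\|^2=F(u(t))-F(u_0)=O(1).
\]
Consider times $t\leq1$ before $u$ leaves $\mathcal T$. We have $\|\Psi(u(t))\|=O(\Lambda^{-1/2})$. Since $\Lambda\nabla\|\Psi\|^2=\nabla F-\dot u$, we also have
\begin{equation}\label{eq:penalty}
\int_0^t\Lambda\|\Psi(u)\|^2=O(1/\Lambda).
\end{equation}
By \eqref{eq:tube}, $s(u(t))=\int_0^tv(s(u))+O(\Lambda^{-1/2})$. Gronwall's inequality now shows that, for large $\Lambda$, the flow stays in the interior of $\mathcal T$ up to time $1$, and that $u(t)\to z(\bar s(t))$ uniformly on $[0,1]$ as $\Lambda\to\infty$.

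Since $Q(u(t))$ is nondecreasing, $Q(u(1))$ is at least its average over any interval $[t_0,1]$. Using \eqref{eq:penalty} and then letting $t_0\to1$, we obtain
\[
\liminf_{\Lambda\to\infty}Q(u(1))\geq F(z(\bar s(1)))>F_*.
\]
Let $\mathcal D=\{u\in\mathcal T:|s(u)-1|\leq\beta\}$. The only zeros of $\Psi$ on $\partial\mathcal D$ are $z(1\pm\beta)$, so $\max_{\partial\mathcal D}Q\to F_*$. By \eqref{eq:arc}, we can fix $\Lambda$ so that $|s(u(t))-t|<\beta$ on $[0,1]$ and $Q(u(1))>\max_{\partial\mathcal D}Q$. By Sard's theorem, $Q$ has a regular value $Q_*$ strictly between these last two numbers. The compact set $\mathcal D_*=\mathcal D\cap\{Q\geq Q_*\}$ is disjoint from $\partial\mathcal D$ and contains $u(1)$ in its interior.

\emph{Step 3: discrete time.} Now $Q$ is fixed. Under \eqref{eq:euler}, the usual error bound for Euler's method gives $\|u_i-u(i\tau)\|=O(\delta)$ for $i\tau\leq1$. For small $\delta$, these iterates lie in $\mathcal T$ and satisfy $|s(u_i)-i\tau|\leq\beta$, and the iterate with $i=\lfloor1/\tau\rfloor$ lies in $\mathcal D_*$.

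The later iterates remain in $\mathcal D_*$. Indeed, for small $\delta$, a step is too short to get from $\mathcal D_*$ to $\partial\mathcal D$. In addition, Taylor's formula gives
\[
Q(u_{i+1})-Q(u_i)\geq\tau\big(\|\nabla Q(u_i)\|^2-O(\delta)\big).
\]
Since $Q_*$ is a regular value, there is a fixed $\epsilon'>0$ for which the right-hand side is positive when $Q_*\leq Q(u_i)\leq Q_*+\epsilon'$. When $Q(u_i)>Q_*+\epsilon'$, the decrease is $O(\delta^2)<\epsilon'$.

Thus, for every $t$, we have $u_t\in\mathcal T$ and $|s(u_t)-\min(t\tau,1)|\leq\beta$. The radius of the tube, the distance between $z$ and $\tilde\gamma$, the choice of $\beta$, and the distance between $\tilde\gamma$ and $\gamma$ each contribute at most $\epsilon/4$ to $\|u_t-\gamma(t\tau)\|$.
\end{proof}

\subsection{Completion of the proof}

\paragraph{General position.}
Apply Lemma~\ref{lem:flow} to each $\gamma_j$, with accuracy $\epsilon/3$ and a common dimension $k\geq8$ that is a power of two. This gives arcs $\mathcal A_j$ and starting points $u_j^{(0)}$. Let $\Gamma$ be the group of Lemma~\ref{lem:clifford}.

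By transversality, almost every rotation of a smooth arc misses a given submanifold of $\Sp^{k-1}$ of dimension at most $k-3$. By Lemma~\ref{lem:clifford}(3), we may therefore rotate each arc, by a matrix within $\epsilon/3$ of the identity, so that:
\begin{itemize}
\item no $u\in\mathcal A_j$ satisfies $hu=\pm u$ with $h\in\Gamma\setminus\{\pm I\}$;
\item $\mathcal A_j\cap h\mathcal A_{j'}=\emptyset$ for all $j\neq j'$ and $h\in\Gamma$.
\end{itemize}
The conclusion of Lemma~\ref{lem:flow} holds for the rotated arcs and starting points, with accuracy $2\epsilon/3$.

Let $\mathcal I=[J]\times\Gamma$. By compactness, and since $-I\in\Gamma$, there are neighborhoods $\mathcal U_j$ of $\mathcal A_j$ and $\rho<1$ such that the configuration
\begin{equation}\label{eq:orbit}
q_{(j,h)}=hu_j
\end{equation}
lies in $\mathcal Q_\rho$ whenever $u_j\in\mathcal U_j$ for all $j$. For these neighborhoods, Lemma~\ref{lem:flow} provides quartic forms $Q_j$ and a common $\delta>0$.

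\paragraph{The tags.}
Represent $Q_j$ as in \eqref{eq:quartic}, and approximate its coefficients by rational numbers $f_j(h)=f_j(h^{-1})\geq0$ with $f_j(I)=0$. Differentiating \eqref{eq:quartic}, we can arrange that
\begin{equation}\label{eq:grad}
\Big\|\nabla Q_j(u)+\sum_hf_j(h)\ip u{hu}\,\Pi_uhu\Big\|\leq\delta/3,\qquad u\in\Sp^{k-1}.
\end{equation}
For a small rational $\alpha>0$, set
\[
E_{(j,h),(j',h')}=\alpha\,\mathbf 1\{j=j'\}\,f_j(h^{-1}h'),\qquad\Sigma=I+E.
\]
The row sums of $E$ depend only on $j$. Lemma~\ref{lem:linear} thus gives $p_a(\Sigma)=1/|\mathcal I|+O(\alpha)$ and
\[
A_{(j,I),(j',h)}(\Sigma)=\bar A_{jj'}+\alpha c_0\mathbf 1\{j=j'\}f_j(h)+O(\alpha^2),
\]
where $\bar A_{jj'}$ may depend on $\alpha$ but not on $h$. At a configuration \eqref{eq:orbit}, the terms $\bar A_{jj'}$ contribute nothing to \eqref{eq:field}. Indeed, Lemma~\ref{lem:clifford}(1) gives
\[
\sum_h\ip{u_j}{hu_{j'}}\,\Pi_{u_j}hu_{j'}=\frac{|\Gamma|}k\,\Pi_{u_j}u_j=0,
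\]
and the term $(j',h)=(j,I)$, which is absent from \eqref{eq:field}, vanishes as well. Put $\omega=\alpha c_0|\mathcal I|$. By \eqref{eq:grad}, we can fix $\alpha$ so small that, at every configuration \eqref{eq:orbit},
\begin{equation}\label{eq:programmed}
\big\|X_{(j,I)}(q)-\omega\nabla Q_j(u_j)\big\|\leq2\omega\delta/3.
\end{equation}

\paragraph{The trajectory.}
Apply Proposition~\ref{prop:sim} with tolerance $\min(\omega\delta,\epsilon)/3$, step $\tau=1/(\omega T)$, and initial directions $q_{(j,h)}^{(0)}=hu_j^{(0)}$. This is possible for every sufficiently large $T$, and we also require $T\geq1/\delta$. Then $n=O(T^2)$, so $d$ and $\log L$ are $O(T^2)$.

The group $\Gamma$ acts on $\mathcal I$ by left multiplication and preserves $E$. It acts orthogonally on $\R^d$, by multiplying each matrix on the right by $h^T$ and moving block $S$ to block $hS$. This action permutes the templates and sends $x_a$ to $x_{ha}$. By equivariance, the directions have the form \eqref{eq:orbit} at every iteration, with some unit vectors $u_j^{(t)}$.

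If $u_j^{(t)}\in\mathcal U_j$ for all $j$, then $q^{(t)}\in\mathcal Q_\rho$, and \eqref{eq:sim2} and \eqref{eq:programmed} give
\[
\Big\|u_j^{(t+1)}-u_j^{(t)}-\frac1T\nabla Q_j(u_j^{(t)})\Big\|\leq\frac\delta T.
\]
By induction and Lemma~\ref{lem:flow}, we have $u_j^{(t)}\in\mathcal U_j$ and $\|u_j^{(t)}-\gamma_j(t/T)\|\leq2\epsilon/3$ for all $j$ and all $t\geq0$. Together with \eqref{eq:sim1}, this yields
\[
\big\|\hat x_{(j,I)}^{(t)}/R-\iota\gamma_j(t/T)\big\|\leq\epsilon,\qquad t\geq0.
\]
Choose coordinates in which $\iota$ is the standard inclusion, and list the templates $x_{(j,I)}$ first. Divide all the templates by their common norm $R$, which does not change their Voronoi cells. This proves the first property. The group $\Gamma$ normalizes $\mathcal G$, and the templates form exactly $J$ orbits of the finite group $\mathcal G\Gamma$, one through each $x_{(j,I)}$. The second property follows by equivariance.

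\section{Proof of Proposition~\ref{prop:speed}}

For the first part, let $w_\ell^{(t)}$ be the assignment weights of the $t$-th iteration. Then $\mathsf B^{(t)}=\E\sum_\ell w_\ell^{(t)}(g)\ip g{x_\ell}$. This lies between $\E\min_\ell\ip g{x_\ell}=-\mathsf B^{(1)}$ and $\E\max_\ell\ip g{x_\ell}=\mathsf B^{(1)}$.

For the second part, it suffices to take $\ell=0$. Choose symmetries $O_\ell$ of the templates with $O_\ell x_0=x_\ell$, and define $\Omega(u)=\E\max_\ell\ip g{O_\ell u}$. By equivariance, for every $u$ and every $t\geq1$,
\begin{equation}\label{eq:width}
|\ip{\hat x_0^{(t)}}u|=\Big|\E\sum_\ell w_\ell^{(t)}(g)\ip g{O_\ell u}\Big|\leq\Omega(u).
\end{equation}
Let $u_t=\hat x_0^{(t)}/\|\hat x_0^{(t)}\|$, and let $\vartheta_t$ be the angle between $u_t$ and $u_{t+1}$. Put $R_0=\Omega(u_0)>0$, and $R_t=\|\hat x_0^{(t)}\|$ for $t\geq1$. Iteration $t+1$ assigns $g$ to the index that maximizes $\ip g{O_\ell u_t}$. Together with \eqref{eq:width}, this gives
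\[
R_{t+1}\cos\vartheta_t=\Omega(u_t)\geq R_t,\qquad t\geq0.
\]
In particular, $\vartheta_t<\pi/2$. Applying \eqref{eq:width} with $t=T$ and $u=u_0$, we obtain
\[
|\cos\Theta|\leq\frac{R_0}{R_T}\leq\prod_{t=0}^{T-1}\cos\vartheta_t\leq\exp\Big(-\frac12\sum_{t=0}^{T-1}\vartheta_t^2\Big)\leq e^{-\Theta^2/(2T)}.
\]
The last step uses $\Theta\leq\sum_t\vartheta_t$ and the Cauchy--Schwarz inequality. This completes the proof.

\end{document}
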